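# Multi-Objective Reinforcement Learning: Continuity, Exact Coverage and Aggregate Pareto Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective reinforcement learning (MORL), the values of stationary policies form a convex set, so every Pareto efficient value maximizes a linear scalarization (LS). Lu, Herman & Yu (2023) proved this and stabilized LS with a concave reward bonus, at the price of recovering the Pareto front of a modified problem. We show that this price can be avoided in every finite problem. Any policy family that depends continuously on the weight and plays only nearly optimal actions attains *exactly* the whole convex range, or the whole original Pareto front, for all initial distributions at once. Our tolerance for "nearly optimal" is explicit and its constant is sharp. It follows that a concave bonus achieves exact recovery on all problems if and only if it is Lipschitz, and that small critic errors do not affect exactness. We also extend the completeness of LS to aggregate Pareto efficiency. In an ergodic problem with almost any reward, aggregate and single-state efficiency coincide for all discount factors above a threshold smaller than one. For exceptional rewards, even their previously claimed convergence fails. With random rewards and a fixed number of objectives, the required tolerances are inverse polynomial.

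## 1 INTRODUCTION

Many MORL algorithms train one policy that takes a weight vector as input and maximizes the weighted sum of the objectives. A standard justification is the theory of Lu et al. (2023). They show that the value range of stationary policies is convex (their Prop 3), so that LS can reach every efficient value (their Prop 4). However, a whole face of the range may share one weight, and the LS solution jumps as the weight varies. They therefore add a strongly concave bonus and obtain a continuous map onto the Pareto front of the *augmented* problem (their Prop 5).[^1]

Three questions remain. First, the augmented policies may be inefficient in the original problem. Kubo et al. (2026) observe this bias and turn to a nonlinear scalarization to remove it. Second, the coverage guarantees concern exact maximizers, which a learning algorithm does not return. Third, LS can miss policies that are efficient when all initial states are considered jointly. For these, Lu et al. state only a limit as the discount factor tends to one.

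We answer all three questions using one quantity, the smallest positive action gap at finitely many corner weights. Sec 3 shows that a policy that is nearly greedy for one weight is exactly optimal for another. Sec 4 combines this with a fixed-point argument to prove our main result (Prop 3), which contains the convexity and LS theorems above. We then treat aggregate efficiency and estimate the thresholds for random rewards. Sec 5 determines which concave bonuses are free of bias. All proofs are in Appx B.

[^1]: Appx A compares our results with earlier work and credits the techniques we borrow.

## 2 THE MULTI-OBJECTIVE SETTING

We consider a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, where $|\mathcal A|\ge2$. It has transition probabilities $P(t|s,a)$, rewards $R(s,a)\in[0,1]^d$ and discount factor $\gamma\in(0,1)$. Put $N=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$.

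Let $\Pi$ be the set of stationary randomized policies. The *support* of $\pi\in\Pi$ is $\{(s,a):\pi(a|s)>0\}$. We write $V^\pi(s)\in\mathbb R^d$ for the expected discounted reward from $s$, and $V^\pi_\mu$ for its average over an initial distribution $\mu$. The range is $\mathbb V_\mu=\{V^\pi_\mu:\pi\in\Pi\}$.

The relations $\succeq$ and $\succ$ hold entrywise. An element $\mathbf v$ of a set is *Pareto efficient* (PE) if no other element satisfies $\mathbf u\succeq\mathbf v$, and *weakly PE* if none satisfies $\mathbf u\succ\mathbf v$. The Pareto front $\mathbb V^*_\mu$ consists of the PE elements of $\mathbb V_\mu$.

**Definition 1 (Lu et al., 2023)** *A policy $\pi$ is **distributed initial state PE (DPE)** if $V^\pi_\mu\in\mathbb V^*_\mu$. When $\mu$ is a point mass, it is called **single-state PE (SPE)**. It is **aggregate PE (APE)** if the matrix $[V^\pi(s)]_{s\in\mathcal S}$ is PE among the value matrices of all policies in $\Pi$. The sets of DPE and APE policies are $\Pi^*_\mu$ and $\Pi^*$.*

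The MDP is *ergodic* if every $\pi\in\Pi$ induces an irreducible chain. We assume this only where stated. Let $T_t\ge0$ be the hitting time of state $t$. In an ergodic MDP, $D=\max_{\pi,s,t}\mathbb E^\pi_s[T_t]$ is finite, by continuity in $\pi$ and compactness.

**Scalar rewards and LS.** For a scalar reward $r$, let $V^\pi_r$ be the value function of $\pi$ and $V^*_r$ the optimal value function. The *advantage* and the *action gap* are

$$A^\pi_r(s,a)=r(s,a)+\gamma\sum_tP(t|s,a)V^\pi_r(t)-V^\pi_r(s),$$

$$\Delta_r(s,a)=V^*_r(s)-r(s,a)-\gamma\sum_tP(t|s,a)V^*_r(t)\ \ge0.\tag{1}$$

The vector $A^\pi(s,a)\in\mathbb R^d$ collects the advantages of the $d$ objectives. The problem $\mathrm{SORL}(\mathbf w)$ has reward $r_{\mathbf w}=\mathbf w^\top R$ and gap $\Delta_{\mathbf w}$. "Optimal" means optimal from every state. Let $\Lambda$ be the probability simplex in $\mathbb R^d$, and let $\Lambda_\eta=\{\mathbf w\in\Lambda:\mathbf w\succeq\eta\mathbf 1\}$.

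We use three standard facts.

- **(F1)** A deterministic optimal policy exists. A policy $\pi$ is optimal for $r$ if and only if $\Delta_r$ vanishes on its support, or equivalently $A^\pi_r\le0$. In that case $\Delta_r=-A^\pi_r$ (Puterman, 1994, Ch 6).
- **(F2)** Let $x^\pi_\mu(z)$ be the expected discounted number of visits to the state-action pair $z$. For all policies $\pi,\sigma$ and any scalar or vector reward, $V^\pi_\mu-V^\sigma_\mu=\sum_zx^\pi_\mu(z)A^\sigma(z)$ (Kakade & Langford, 2002). Hence $\pi$ maximizes $\mathbf w^\top V^\pi_\mu$ if and only if $\Delta_{\mathbf w}$ vanishes wherever $x^\pi_\mu>0$.
- **(F3)** The set $\mathbb V_\mu$ is a polytope (Altman, 1999, Ch 3). A point of a polytope is PE if and only if it maximizes $\mathbf w^\top\mathbf v$ for some $\mathbf w\succ\mathbf 0$ (Isermann, 1974).

Our proof of convexity does not use (F3).

## 3 FINE-GRAINED CONTROL OF ACTION GAPS

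This section studies how gaps respond to changes in the reward and in the weight. A small example shows the mechanism.

**Example 1** *There is one state, and three actions have rewards $(1,0)$, $(\frac23,\frac23)$ and $(0,1)$. A policy is efficient unless it plays both the first and the third action. At no weight in $\Lambda$ do both of these actions have gap below $\frac16$. So a policy that plays only actions with gap below $\frac16$ is exactly efficient, whatever probabilities it gives them.*

### 3.1 PERTURBING THE REWARD

Write $\operatorname{osc}\xi=\max\xi-\min\xi$, and let

$$B=\max\big\{|A^\pi_r(z)|:\ \pi\in\Pi,\ r\in[0,1]^{\mathcal S\times\mathcal A},\ z\in\mathcal S\times\mathcal A\big\}.$$

This number depends only on $P$ and $\gamma$.

**Proposition 1** *For all scalar rewards $r$ and $\xi$, we have $|\Delta_{r+\xi}-\Delta_r|\le B\operatorname{osc}\xi$. Moreover $1\le B\le H$, and $B\le D+1$ if the MDP is ergodic.*

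### 3.2 MOVING THE WEIGHT TO A CORNER

Let $W\subset\mathbb R^d$ be a polytope of weights. By (F1), a deterministic policy $\sigma$ is optimal exactly on the polytope

$$C_\sigma=\{\mathbf w\in W:\mathbf w^\top A^\sigma(z)\le0\text{ for all }z\},$$

and these polytopes cover $W$.

**Definition 2** *The **corner weights** of $W$ are the vertices of the nonempty sets $C_\sigma$. The **corner gap** $\delta(W)$ is the smallest positive value of $\Delta_{\mathbf u}(z)$ over corner weights $\mathbf u$ and pairs $z$, or $\infty$ if there is none. A policy is **$\tau$-greedy** for $\mathbf w$ if $\Delta_{\mathbf w}\le\tau$ on its support.*

There are finitely many corner weights, so $\delta(W)>0$ in every MDP. In Ex 1, the corner weights of $\Lambda$ have $w_1\in\{0,\frac13,\frac23,1\}$, and $\delta(\Lambda)=\frac13$.

**Proposition 2** *Let $W$ have dimension $m$, and let $(m+1)\tau<\delta(W)$. Every $\mathbf w\in W$ can be written as $\theta\mathbf u+(1-\theta)\mathbf w'$, with $\theta\in(0,1]$, $\mathbf w'\in W$ and $\mathbf u$ a corner weight, so that every policy that is $\tau$-greedy for $\mathbf w$ is optimal in $\mathrm{SORL}(\mathbf u)$.*

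## 4 EXACT COVERAGE AND PARETO EFFICIENT POLICIES

### 4.1 CONTINUOUS FAMILIES ATTAIN THE RANGE AND THE FRONT

A *continuous $\tau$-greedy family* on $W$ is a continuous map $\mathbf w\mapsto\pi_{\mathbf w}$ from $W$ to $\Pi$ in which each $\pi_{\mathbf w}$ is $\tau$-greedy for $\mathbf w$. Such families exist for every $\tau>0$ (Prop 10). The values of a family in the original MDP form the set

$$\mathbb G_\mu=\{V^{\pi_{\mathbf w}}_\mu:\mathbf w\in W\}.$$

**Proposition 3 (Main result)** *Take any continuous $\tau$-greedy family on a polytope $W$ with $(\dim W+1)\tau<\delta(W)$. For every $\mu$ and every $\mathbf v\in\operatorname{conv}\mathbb V_\mu$, there is $\mathbf w\in W$ such that*

$$\mathbf u^\top V^{\pi_{\mathbf w}}_\mu\ge\mathbf u^\top\mathbf v\qquad\text{for all }\mathbf u\in W.\tag{2}$$

*In particular, the following hold for all $\mu$ simultaneously.*

*(i) If $W=[-1,1]^d$, then $\mathbb G_\mu=\operatorname{conv}\mathbb V_\mu$. So every subclass of $\Pi$ that contains the family has the same convex range.*

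*(ii) If $W=\Lambda$, then $\mathbb G_\mu\supseteq\mathbb V^*_\mu$, and every point of $\mathbb G_\mu$ is weakly PE in $\mathbb V_\mu$.*

*(iii) If $W=\Lambda_\eta$ with $0<\eta<\eta_0$, then $\mathbb G_\mu=\mathbb V^*_\mu$. Here $\eta_0>0$ depends only on the MDP.*

Taking the subclass in (i) to be $\Pi$ gives the convexity theorem of Lu et al. Part (i) shows that a $d$-parameter class already suffices, for example a weight-conditioned network that assigns zero probability to actions with large gaps. Parts (ii) and (iii) strengthen the completeness of LS. Each efficient value is actually output at some weight, and no tie-breaking has to be tailored to that value or to $\mu$.

The proof applies Brouwer's theorem to find a weight $\mathbf w$ that itself minimizes $\mathbf u\mapsto\mathbf u^\top(V^{\pi_{\mathbf w}}_\mu-\mathbf v)$ over $W$. The corner weight from Prop 2 is then a minimizer too. At that corner $\pi_{\mathbf w}$ is exactly optimal, so the minimum is nonnegative.

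**Remark 1** *The hypothesis restricts which actions are played, but asks only continuity of their probabilities. Two families can therefore have very different values at the same weight and still have the same image.*

**The tolerance is sharp.** On $\Lambda$ the condition reads $\tau<\delta(\Lambda)/d$. The factor $1/d$ cannot be increased.

**Proposition 4** *For all $d\ge2$, $\delta\in(0,1]$ and $\tau>\delta/d$, there is an MDP with $\delta(\Lambda)=\delta$ and a continuous $\tau$-greedy family on $\Lambda$ that contains no efficient policy.*

**Generic rewards need no trimming of the simplex.** A corner weight of $\Lambda$ with $k$ nonzero entries always has at least $|\mathcal S|+k-1$ pairs of zero gap (Lem 2). We call the MDP *nondegenerate* if equality holds at every corner weight of $\Lambda$. For fixed $P$ and $\gamma$, almost every $R$ is nondegenerate (Lem 4).

**Proposition 5** *In a nondegenerate MDP, every continuous $\tau$-greedy family on $\Lambda$ with $d\tau<\delta(\Lambda)$ satisfies $\mathbb G_\mu=\mathbb V^*_\mu$ for all $\mu$. If the MDP is also ergodic, then $\{\pi_{\mathbf w}:\mathbf w\in\Lambda\}=\Pi^*_\mu$ for all $\mu$.*

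In the last case the family passes through every efficient policy.

### 4.2 LS AND AGGREGATE EFFICIENCY

An APE policy need not be optimal for any weight. In an ergodic MDP, however, it is always nearly greedy for some weight, so Prop 2 applies.

**Proposition 6** *In an ergodic MDP, every APE policy is $2DB^2(1-\gamma)$-greedy for some $\mathbf w\in\Lambda$. If*

$$2dDB^2(1-\gamma)<\delta(\Lambda),\tag{3}$$

*then every APE policy is optimal in $\mathrm{SORL}(\mathbf u)$ for some $\mathbf u\in\Lambda$. If the MDP is also nondegenerate, then $\Pi^*=\Pi^*_\mu$ for all $\mu$.*

The first-order conditions make an APE policy greedy in each state for a weight that depends on the state. These weights differ only through discounted hitting times, so they agree up to $O((1-\gamma)D)$.

**Ergodicity alone is not enough.** Prop 8 of Lu et al. states that the SPE and APE policy sets of an ergodic MDP approach each other as $\gamma\to1$. The next example shows that a condition on the rewards is needed.

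**Example 2** *Let $\mathcal S=\{s_0,s_1\}$ and $\mathcal A=\{a_0,a_1\}$. The next state is $s_1$ with probability $\frac14$ after $(s_0,a_1)$, and with probability $\frac12$ after every other pair. The rewards are*

$$R(s_0,a_0)=(\tfrac15,0),\quad R(s_0,a_1)=(\tfrac25,0),\quad R(s_1,a_0)=(\tfrac15,\tfrac45),\quad R(s_1,a_1)=(0,1).$$

**Proposition 7** *In Ex 2, for every $\gamma\in(0,1)$, the policy that always plays $a_0$ is APE, while every DPE policy plays $a_1$ with probability one in some state. Hence the Hausdorff distance between $\Pi^*$ and $\Pi^*_\mu$ does not tend to zero as $\gamma\to1$.*

The corner gap depends on $\gamma$, and in Ex 2 it shrinks to zero as $\gamma\to1$. We show next that this behaviour is exceptional.

### 4.3 THE THRESHOLDS UNDER RANDOM REWARDS

Let $P$ be arbitrary, and draw the entries $R_i(s,a)$ independently from densities on $[0,1]$ bounded by $\phi$. This model includes worst-case rewards perturbed by noise of width $1/\phi$.

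**Proposition 8** *(i) With probability at least $1-d(60\phi NB)^d\,\tau$, every continuous $\tau$-greedy family on $\Lambda$ satisfies $\mathbb G_\mu=\mathbb V^*_\mu$ for all $\mu$.*

*(ii) Let the MDP be ergodic and let $\gamma_0\in(0,1)$. With probability at least*

$$1-2d(D+1)^3\big(60\phi N(D+1)\big)^d(1-\gamma_0),$$

*we have $\Pi^*=\Pi^*_\mu$ for all $\mu$ and all $\gamma\in[\gamma_0,1)$. In particular, for almost every $R$, the three types of PE coincide for all $\gamma$ sufficiently close to one.*

The factor $N^d\tau$ in (i) and the rate $1-\gamma_0$ in (ii) are optimal.

**Proposition 9** *Let $|\mathcal A|=2$, let every transition be uniform on $\mathcal S$, and let the reward entries be independent and uniform on $[0,1]$. Then $\phi=B=1$, and the following hold.*

*(i) Let $|\mathcal S|\ge d\ge2$ and $0<\tau\le1$. With probability at least $c_d\min\{1,N^d\tau\}$, some continuous $\tau$-greedy family on $\Lambda$ has a member that is not DPE for any $\mu$. Here $c_d>0$ depends only on $d$.*

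*(ii) Let $|\mathcal S|=d=2$. With probability at least $c(1-\gamma)$, some APE policy is not DPE for any $\mu$. Here $c>0$ is absolute.*

## 5 CONCAVE AUGMENTATION WITHOUT BIAS

We now apply Prop 3 to the augmentation behind CAPQL, the algorithm of Lu et al. Let $f$ be a continuous, strictly concave function of the action distribution, and let $\alpha>0$. The optimal augmented critic $q_{\mathbf w}$ is the unique solution of

$$q_{\mathbf w}(s,a)=r_{\mathbf w}(s,a)+\gamma\sum_tP(t|s,a)U_{\mathbf w}(t),\qquad U_{\mathbf w}(s)=\max_p\big\{p^\top q_{\mathbf w}(s,\cdot)+\alpha f(p)\big\}.\tag{4}$$

Suppose that a learned critic $\hat q_{\mathbf w}$ is continuous in $\mathbf w$ and satisfies $\|\hat q_{\mathbf w}-q_{\mathbf w}\|_\infty\le\varepsilon$ on $W$. Its policy is

$$\pi_{\mathbf w}(\cdot|s)=\operatorname*{argmax}_p\big\{p^\top\hat q_{\mathbf w}(s,\cdot)+\alpha f(p)\big\}.\tag{5}$$

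Let $K\in(0,\infty]$ be the Lipschitz constant of $f$ for the total variation distance $\frac12\|p-p'\|_1$.

### 5.1 LIPSCHITZ BONUSES RECOVER THE ORIGINAL FRONT

**Proposition 10** *If $K<\infty$, then (5) is a continuous $\tau$-greedy family with $\tau=\alpha K(B+1)+2\varepsilon$. Hence all conclusions of Prop 3 hold whenever*

$$\alpha K(B+1)+2\varepsilon<\frac{\delta(W)}{\dim W+1}.$$

*If $\varepsilon=0$ and $f$ is $\rho$-strongly concave for $\|\cdot\|_1$, then also*

$$\|V^{\pi_{\mathbf w}}_\mu-V^{\pi_{\mathbf w'}}_\mu\|_\infty\le\frac{H^2B}{\alpha\rho}\|\mathbf w-\mathbf w'\|_1.$$

The bonus $f(p)=-\frac12\|p\|_2^2$ has $K\le1$. With it, one fixed $\alpha>0$ gives a Lipschitz map from weights onto the original Pareto front. Each policy is still found by solving an ordinary regularized Bellman equation.

**Remark 2** *Since $\delta(cW)=c\,\delta(W)$ for $c>0$, no smallness is needed when weights are unbounded. If $K<\infty$, then for any $\alpha>0$ and any uniformly bounded critic error, $\{V^{\pi_{\mathbf w}}_\mu:\mathbf w\in\mathbb R^d\}=\mathbb V_\mu$.*

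### 5.2 OTHER BONUSES DO NOT

**Proposition 11** *Let $W=\Lambda$ and $\varepsilon=0$.*

*(i) If $K=\infty$, there is a one-state MDP in which (5) misses part of the Pareto front for every $\alpha>0$.*

*(ii) Let $f$ be the Shannon entropy. In every MDP with $\Pi^*_\mu\ne\Pi$, and for every $\alpha>0$, no policy (5) belongs to $\Pi^*_\mu$.*

CAPQL uses the Shannon entropy. In finite problems its bias thus comes from the infinite slope of the entropy, and a small quadratic bonus removes it.

## 6 DISCUSSION

We strengthened the convexity and LS theorems from statements about all stationary policies to statements about every continuous, nearly greedy family. This shows that LS can be stable and exact at the same time, and it identifies the bonuses that achieve both. The same corner gap gives a discount threshold beyond which LS finds all APE policies.

Exactness relies on finite state and action sets, and on accuracy at every state and weight. The corner gap is always positive, but our polynomial bounds on it require random rewards and fixed $d$. We do not know whether the powers of $B$ and $D$ in Props 6 and 8 are optimal.

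## REPRODUCIBILITY

**Theoretical Work** Appx B proves every proposition from (F1)–(F3), Brouwer's fixed-point theorem, and elementary convexity and probability. The paper contains no experiments.

## REFERENCES

- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- A. Asadi, K. Chatterjee and R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
- O. Bachtler. Folklore in multi-objective optimisation. arXiv:2601.15499, 2026.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- D. Blackwell. Discrete dynamic programming. *Ann. Math. Statist.*, 1962.
- M. P. Friedlander, S. Kubal, Y. Plan and M. S. Scott. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083, 2025.
- M. P. Friedlander and P. Tseng. Exact regularization of convex programs. *SIAM J. Optim.*, 2007.
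- D. Gale. The law of supply and demand. *Math. Scand.*, 1955.
- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.*, 1966.
- H. Isermann. Proper efficiency and the linear vector maximum problem. *Oper. Res.*, 1974.
- L. Jiang, C. Huang and L. Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- A. Kubo, K. Nakanishi and S. Ishii. A single deep preference-conditioned policy for learning Pareto coverage sets. arXiv:2605.08946, 2026.
- K. Lee, S. Choi and S. Oh. Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning. *IEEE Robot. Autom. Lett.*, 2018.
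- G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
- Y. Li, P. Ju and N. B. Shroff. How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557, 2024.
- H. Lu, D. Herman and Y. Yu. Multi-objective reinforcement learning: Convexity, stationarity and Pareto optimality. *ICLR*, 2023.
- J. Luo and N. Pappas. Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196, 2026.
- O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.*, 1979.
- A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. arXiv:1011.2249, 2010.
- J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.
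- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- S. Qiu, D. Zhang, R. Yang, B. Lyu and T. Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.
- D. M. Roijers, S. Whiteson and F. A. Oliehoek. Computing convex coverage sets for faster multi-objective coordination. *JAIR*, 2015.
- W. Yang, X. Li and Z. Zhang. A regularized approach to sparse optimal policy in reinforcement learning. *NeurIPS*, 2019.

## A RELATED WORK

The three types of PE and the use of a concave bonus to stabilize LS are taken from Lu et al. (2023). As they note, convexity of the full range also follows from the theory of occupancy measures (Altman, 1999). Qiu et al. (2024) and Li et al. (2024) use the fact that the range is a polytope. The latter compute its efficient faces in a known model, and Luo & Pappas (2026) treat average costs.

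The closest coverage guarantee is that of Kubo et al. (2026) for smooth Tchebycheff scalarization. They state that its maximizers are unique in value, range over the Pareto front, and are Lipschitz in the preference away from the boundary of the simplex. Their result concerns exact maximizers of a nonlinear utility at one initial distribution, and it needs no gap condition. Prop 3 uses linear weights, serves all initial distributions with one family, and stays exact under small errors. Jiang et al. (2026) study how to traverse a front uniformly with LS; in their MDP application the objectives are regularized.

For a single reward, the regularization error is $O(\alpha)$ in general (Geist et al., 2019). For entropy it is exponentially small in $1/\alpha$, with a nearly matching lower bound (Müller & Cayci, 2024). Bonuses of finite slope are known to give sparse policies (Lee et al., 2018; Yang et al., 2019). Exact regularization of one linear program goes back to Mangasarian & Meyer (1979); see also Friedlander & Tseng (2007). Friedlander et al. (2025) estimate its threshold for Gaussian costs and note that entropy is never exact.

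Exactness in those works means solving the unregularized problem with the *same* objective. The admissible $\alpha$ then shrinks to zero as a weight approaches a tie, and such weights are the ones that fill the faces of the front. Prop 2 obtains a uniform threshold by letting the supporting weight change.

Several tools in our proofs are borrowed. Corner weights are standard in linear-support methods and weight set decompositions (Roijers et al., 2015; Bachtler, 2026); ours refer to optimality from all states. The fixed-point step is the variational inequality theorem of Hartman & Stampacchia (1966), used as in existence proofs for market equilibria (Gale, 1955). The hitting-time factorization in Prop 6 underlies Prop 1 of Lu et al.

Lem 4 conditions on all but a few rewards, as in isolation arguments (Beier & Vöcking, 2006). Single-reward gap bounds of this kind appear in Li et al. (2020) and Asadi et al. (2026). Combining such conditioning with a grid follows the smoothed analysis of Pareto sets (Moitra & O'Donnell, 2010). The discount threshold in Prop 8 is analogous to that of Blackwell (1962).

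## B PROOFS

### B.1 ACTION GAPS

Call $Z\subset\mathcal S\times\mathcal A$ *admissible* if it omits at least one action in every state. Let $V^Z_r$ be the optimal value when the pairs in $Z$ are forbidden. Define $\Delta^Z_r$ on all pairs by the formula in (1), with $V^Z_r$ in place of $V^*_r$. It may be negative on $Z$, and $\Delta^\emptyset_r=\Delta_r$.

**Lemma 1 (Full version of Proposition 1)** *For admissible $Z$, we have $|\Delta^Z_{r+\xi}-\Delta^Z_r|\le B\operatorname{osc}\xi$. Also $1\le B\le H$. In an ergodic MDP, $\operatorname{osc}V^\pi_r\le D$ for all $\pi$ and all $r$ with values in $[0,1]$, and $B\le D+1$.*

*Proof:* Advantages are linear in the reward and vanish for constant rewards. Hence $|A^\pi_\xi|\le B\operatorname{osc}\xi$.

Let $\sigma$ be a deterministic policy avoiding $Z$. By (F1), the values $\theta\in[0,1]$ for which $\sigma$ is optimal for $r+\theta\xi$ in the restricted MDP form a closed interval, possibly empty. On this interval,

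$$\Delta^Z_{r+\theta\xi}=-A^\sigma_r-\theta A^\sigma_\xi.$$

Finitely many such intervals cover $[0,1]$, which proves the first claim.

Now let $r$ take values in $[0,1]$. An advantage is the difference between one action value and an average of action values at the same state. So $|A^\pi_r|\le1+\gamma\operatorname{osc}V^\pi_r\le1+\gamma H=H$. In the ergodic case, splitting the trajectory at $T_t$ gives $V^\pi_r(s)\le\mathbb E^\pi_s[T_t]+V^\pi_r(t)$. Thus $\operatorname{osc}V^\pi_r\le D$ and $B\le D+1$.

Finally, if $r$ is the indicator of a pair $z$ and $\pi$ avoids $z$, then $A^\pi_r(z)=1$. So $B\ge1$. ∎

*Proof of Proposition 2:* Choose $\sigma$ with $\mathbf w\in C_\sigma$. By Carathéodory's theorem, $\mathbf w$ is a convex combination $\sum_j\theta_j\mathbf u_j$ of at most $m+1$ vertices of $C_\sigma$. Let $\mathbf u$ be a vertex whose coefficient $\theta$ is at least $1/(m+1)$. This gives the stated decomposition.

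On $C_\sigma$ the gap is linear in the weight and nonnegative. Therefore

$$\Delta_{\mathbf w}=\sum_j\theta_j\Delta_{\mathbf u_j}\ge\frac{\Delta_{\mathbf u}}{m+1}.$$

If $\Delta_{\mathbf w}(z)\le\tau$, then $\Delta_{\mathbf u}(z)<\delta(W)$, which forces $\Delta_{\mathbf u}(z)=0$. The claim follows from (F1). ∎

### B.2 EXACT COVERAGE

*Proof of Proposition 3:* Put $F(\mathbf w)=V^{\pi_{\mathbf w}}_\mu-\mathbf v$. Discounted values are continuous in the policy, so $F$ is continuous. By Brouwer's theorem, the map $\mathbf w\mapsto\operatorname{proj}_W(\mathbf w-F(\mathbf w))$ has a fixed point $\mathbf w^*\in W$. The optimality condition for the Euclidean projection gives

$$(\mathbf y-\mathbf w^*)^\top F(\mathbf w^*)\ge0\qquad\text{for all }\mathbf y\in W.$$

Thus $\mathbf w^*$ minimizes the linear function $\ell(\mathbf y)=\mathbf y^\top F(\mathbf w^*)$ over $W$.

Write $\mathbf w^*=\theta\mathbf u+(1-\theta)\mathbf w'$ as in Prop 2. Since $\theta>0$, the corner $\mathbf u$ also minimizes $\ell$. The policy $\pi_{\mathbf w^*}$ is optimal in $\mathrm{SORL}(\mathbf u)$ and $\mathbf v\in\operatorname{conv}\mathbb V_\mu$, so $\ell(\mathbf u)\ge0$. Hence $\ell\ge0$ on $W$, which is (2).

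(i) A linear function that is nonnegative on $[-1,1]^d$ is zero, so $F(\mathbf w^*)=\mathbf 0$. Thus $\operatorname{conv}\mathbb V_\mu\subseteq\mathbb G_\mu\subseteq\mathbb V_\mu$, and these sets are equal. The range of any intermediate class lies between $\mathbb G_\mu$ and $\mathbb V_\mu$.

(ii) Taking the coordinate vectors in (2) gives $V^{\pi_{\mathbf w^*}}_\mu\succeq\mathbf v$. If $\mathbf v$ is PE, equality holds. By Prop 2, each $\pi_{\mathbf w}$ is optimal for a weight in $\Lambda$, so its value is weakly PE.

(iii) Consider the sets $X\subseteq\mathcal S\times\mathcal A$ on which $\Delta_{\mathbf w}$ vanishes for some strictly positive $\mathbf w\in\Lambda$. For each such $X$, fix one such weight $\mathbf w_X$. Let $\eta_0\in(0,1/d]$ be the smallest entry of these finitely many weights.

Let $\mathbf v=V^\pi_\mu$ be PE, and put $X=\{z:x^\pi_\mu(z)>0\}$. By (F2) and (F3), $\mathbf w_X$ is defined and $\mathbf v$ maximizes $\mathbf w_X^\top\mathbf v$ over $\mathbb V_\mu$. So $\ell(\mathbf w_X)\le0$. But $\ell\ge0$ on $\Lambda_\eta$, and $\mathbf w_X$ lies in the relative interior of $\Lambda_\eta$. Hence $\ell$ vanishes on $\Lambda_\eta$. This set spans $\mathbb R^d$, so $F(\mathbf w^*)=\mathbf 0$ and $\mathbf v\in\mathbb G_\mu$.

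Conversely, each $\pi_{\mathbf w}$ is optimal for a weight in $\Lambda_\eta$. That weight is strictly positive, so the value of $\pi_{\mathbf w}$ is PE. ∎

*Proof of Proposition 4:* Take one state and actions $0,1,\dots,d$, with $R(0)=\mathbf 1$ and $R(i)=\mathbf 1-\delta\mathbf e_i$. On $\Lambda$, action $0$ is always optimal and action $i$ has gap $\delta w_i$. The corner weights are $\mathbf e_1,\dots,\mathbf e_d$, so $\delta(\Lambda)=\delta$.

Let $\pi_{\mathbf w}$ play action $i\ge1$ with probability $\max\{0,\tau-\delta w_i\}/(d\tau)$, and action $0$ otherwise. This family is continuous and $\tau$-greedy. Every $\mathbf w$ has an entry $w_i\le1/d$, and that action receives positive probability. So every $\pi_{\mathbf w}$ is dominated by always playing $0$. ∎

**Lemma 2** *Let $W=\Lambda$, and let $\mathbf u$ be a vertex of $C_\sigma$ with $k$ nonzero entries. Let $Z$ be the set of pairs outside the support of $\sigma$ on which $\Delta_{\mathbf u}=0$. Then $|Z|\ge k-1$. If $|Z|=k-1$, the following hold.*

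*(a) Some strictly positive weight has the same optimal policies as $\mathbf u$.*

*(b) If $\pi$ and $\pi'$ are optimal in $\mathrm{SORL}(\mathbf u)$ and $V^\pi_\mu=V^{\pi'}_\mu$, then $x^\pi_\mu=x^{\pi'}_\mu$.*

*Proof:* The normals of the constraints active at a vertex span $\mathbb R^d$. Since $A^\sigma$ vanishes on the support of $\sigma$, the vectors

$$\mathbf 1,\qquad\mathbf e_i\ \ (u_i=0),\qquad A^\sigma(z)\ \ (z\in Z)$$

span $\mathbb R^d$. There are $1+(d-k)+|Z|$ of them. So $|Z|\ge k-1$, and they form a basis when equality holds.

(a) Choose $\mathbf y$ with $\mathbf y^\top\mathbf 1=0$, with $y_i=1$ whenever $u_i=0$, and with $\mathbf y^\top A^\sigma(z)=0$ on $Z$. For small $\theta>0$, the weight $\mathbf u'=\mathbf u+\theta\mathbf y$ is strictly positive. It satisfies $\mathbf u'^\top A^\sigma\le0$, with equality on the same pairs as for $\mathbf u$. By (F1), the two weights have the same optimal policies.

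(b) Both policies are supported within $Z$ and the support of $\sigma$. By (F2),

$$\sum_{z\in Z}\big(x^\pi_\mu(z)-x^{\pi'}_\mu(z)\big)A^\sigma(z)=\mathbf 0.$$

By linear independence, the occupancies agree on $Z$. Then (F2) shows that $\pi$ and $\pi'$ have the same value at $\mu$ for every scalar reward. Indicator rewards give $x^\pi_\mu=x^{\pi'}_\mu$. ∎

*Proof of Proposition 5:* By Prop 2 and Lem 2(a), every $\pi_{\mathbf w}$ is optimal for a strictly positive weight, so it is DPE for every $\mu$. Together with Prop 3(ii), this gives $\mathbb G_\mu=\mathbb V^*_\mu$.

Now assume ergodicity, so that every state has positive occupancy under every policy. Let $\pi\in\Pi^*_\mu$, and choose $\mathbf w$ with $V^{\pi_{\mathbf w}}_\mu=V^\pi_\mu$. Let $\mathbf u$ be a corner weight for which $\pi_{\mathbf w}$ is optimal. Then $\pi$ maximizes $\mathbf u^\top V^\pi_\mu$, and by (F2) and (F1) it is optimal in $\mathrm{SORL}(\mathbf u)$. By Lem 2(b), the two policies have the same occupancies. Normalizing at each state gives $\pi=\pi_{\mathbf w}$. ∎

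### B.3 AGGREGATE EFFICIENCY

Write $x^\pi_s$ for the occupancy from initial state $s$, and put $x^\pi_s(t)=\sum_ax^\pi_s(t,a)$. The strong Markov property gives

$$x^\pi_s(t)=\mathbb E^\pi_s[\gamma^{T_t}]\,x^\pi_t(t).\tag{6}$$

*Proof of Proposition 6:* Let $\pi$ be APE. For $\pi'\in\Pi$, let $J(\pi')\in\mathbb R^{d\times|\mathcal S|}$ have columns

$$J_s(\pi')=\sum_tx^\pi_s(t)\sum_a\pi'(a|t)A^\pi(t,a).$$

We have $\sum_a\pi(a|t)A^\pi(t,a)=\mathbf 0$ for each $t$. So (F2) and the continuity of occupancies give

$$V^{(1-\theta)\pi+\theta\pi'}(s)-V^\pi(s)=\theta J_s(\pi')+o(\theta).$$

Since $\pi$ is APE, the convex set $J(\Pi)$ is disjoint from the open positive orthant. By separation, there are vectors $\boldsymbol\lambda_s\succeq\mathbf 0$, not all zero, with $\sum_s\boldsymbol\lambda_s^\top J_s(\pi')\le0$ for all $\pi'$. Scale them so that $\mathbf w=\sum_s\boldsymbol\lambda_s$ lies in $\Lambda$.

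Let $\pi'$ play $a$ in state $t$ and agree with $\pi$ elsewhere. Using (6) and dividing by $x^\pi_t(t)\ge1$, we obtain

$$\mathbf w_t^\top A^\pi(t,a)\le0,\qquad\text{where }\mathbf w_t=\sum_s\mathbb E^\pi_s[\gamma^{T_t}]\,\boldsymbol\lambda_s.\tag{7}$$

Since $1-\gamma^T\le(1-\gamma)T$ for integers $T\ge0$, we have $\|\mathbf w_t-\mathbf w\|_1\le(1-\gamma)D$.

Define $\xi(t,a)=(\mathbf w_t-\mathbf w)^\top A^\pi(t,a)$, so that $|\xi|\le(1-\gamma)DB$. The mean of $\xi$ under $\pi$ is zero in every state. Hence $V^\pi_\xi=0$ and $A^\pi_\xi=\xi$. By (7),

$$A^\pi_{r_{\mathbf w}+\xi}(t,a)=\mathbf w_t^\top A^\pi(t,a)\le0.$$

So $\pi$ is optimal for $r_{\mathbf w}+\xi$. By Prop 1, $\Delta_{\mathbf w}\le2DB^2(1-\gamma)$ on the support of $\pi$. This is the first claim, and Prop 2 gives the second.

Under (3) and nondegeneracy, Lem 2(a) makes $\pi$ optimal for a strictly positive weight. Hence $\Pi^*\subseteq\Pi^*_\mu$. Conversely, by (F2), (F3) and ergodicity, a DPE policy is optimal from every state for a strictly positive weight, so it is APE. ∎

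**Lemma 3** *Consider an ergodic MDP with states $s_0,s_1$, actions $a_0,a_1$ and $d=2$. Let $\sigma$ always play $a_0$. Suppose that*

$$A^\sigma(s_0,a_1)=(g_1,-g_2),\qquad A^\sigma(s_1,a_1)=(-h_1,h_2),$$

*where $g_i,h_i>0$, and that $\kappa=g_1h_2/(g_2h_1)$ lies in $(1,\gamma^{-2})$. Then $\sigma$ is APE, and every DPE policy plays $a_1$ with probability one in some state.*

*Proof:* Suppose $V^\pi(s_i)\succeq V^\sigma(s_i)$ for $i=0,1$. Put $p_i=x^\pi_{s_i}(s_0,a_1)$ and $q_i=x^\pi_{s_i}(s_1,a_1)$. By (F2), $g_1p_i\ge h_1q_i$ and $h_2q_i\ge g_2p_i$. By (6), $p_1\le\gamma p_0$ and $q_0\le\gamma q_1$. Therefore

$$g_2h_1p_0\le h_1h_2q_0\le\gamma h_1h_2q_1\le\gamma g_1h_2p_1\le\gamma^2g_1h_2p_0.$$

Since $\gamma^2\kappa<1$, we get $p_0=0$, and then $p_1=q_0=q_1=0$. So $\pi$ and $\sigma$ have equal values, and $\sigma$ is APE.

A DPE policy is optimal for some $\mathbf w\succ\mathbf 0$, as in the previous proof. If it plays $a_0$ with positive probability in both states, then $\sigma$ is also optimal for $\mathbf w$. This gives $w_1g_1\le w_2g_2$ and $w_2h_2\le w_1h_1$. Multiplying yields $\kappa\le1$, a contradiction. ∎

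*Proof of Proposition 7:* Under $\sigma$, both states have the same transition law, so $V^\sigma(s_1)-V^\sigma(s_0)=(0,\frac45)$. It follows that $A^\sigma(s_0,a_1)=\frac15(1,-\gamma)$ and $A^\sigma(s_1,a_1)=\frac15(-1,1)$. Lem 3 applies with $\kappa=1/\gamma$. ∎

### B.4 RANDOM REWARDS

Let $E_\gamma(\epsilon)$ be the following event at discount factor $\gamma$. There are a nonempty set $I\subseteq\{1,\dots,d\}$, a weight $\mathbf u\in\Lambda$ vanishing outside $I$, and an admissible $Z$ with $|Z|=|I|$, such that $|\Delta^Z_{\mathbf u}|\le\epsilon$ on $Z$.

**Lemma 4** *If the MDP is degenerate or $\delta(\Lambda)\le\epsilon$, then $E_\gamma(\epsilon)$ occurs. Moreover, $\Pr[E_\gamma(\epsilon)]\le(60\phi NB)^d\epsilon$ for all $\epsilon>0$. In particular, the MDP is almost surely nondegenerate.*

*Proof:* Let $\mathbf u$ be a corner weight witnessing either condition. It is a vertex of some $C_\sigma$. Let $I$ be its support and $k=|I|$. By Lem 2, at least $k-1$ pairs outside the support of $\sigma$ have zero gap. Either condition supplies one more such pair with gap at most $\epsilon$. Let $Z$ consist of these $k$ pairs. The optimal policy $\sigma$ avoids $Z$, so $Z$ is admissible and $\Delta^Z_{\mathbf u}=\Delta_{\mathbf u}$. This proves the first claim.

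For the probability bound we may assume $\epsilon\le1$, because $\phi NB\ge2$. Fix $I$ with $|I|=k$, and put $L=\lceil kB/\epsilon\rceil$. Consider the grid of weights in $\Lambda$ that vanish outside $I$ and whose entries are multiples of $1/L$. Its size is

$$\binom{L+k-1}{k-1}\le\frac{(2kB/\epsilon)^{k-1}}{(k-1)!}\le e^k(2B/\epsilon)^{k-1}.$$

Every $\mathbf u\in\Lambda$ vanishing outside $I$ has a grid point $\mathbf w$ with $\|\mathbf w-\mathbf u\|_1\le k/L\le\epsilon/B$. Also $\operatorname{osc}(r_{\mathbf w}-r_{\mathbf u})\le\|\mathbf w-\mathbf u\|_1$. By Lem 1, if $(I,\mathbf u,Z)$ witnesses the event, then $|\Delta^Z_{\mathbf w}|\le2\epsilon$ on $Z$.

Fix a grid point $\mathbf w$ and an admissible $Z$ of size $k$. Condition on the rewards outside $Z$, which determine $V^Z_{\mathbf w}$. For $z\in Z$, the variable $\Delta^Z_{\mathbf w}(z)$ is then a constant minus $\mathbf w^\top R(z)$. These $k$ variables are independent. Each has density at most $k\phi$, since some $w_i\ge1/k$. So they all lie in $[-2\epsilon,2\epsilon]$ with probability at most $(4k\phi\epsilon)^k$.

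There are at most $N^k/k!$ choices of $Z$, and $k^k/k!\le e^k$. A union bound gives

$$\Pr[E_\gamma(\epsilon)]\le\sum_{k=1}^d\binom dk e^k\Big(\frac{2B}{\epsilon}\Big)^{k-1}(4e\phi N\epsilon)^k\le\frac{\epsilon}{2B}(1+8e^2\phi NB)^d\le(60\phi NB)^d\epsilon.$$

Letting $\epsilon\to0$ proves the last claim. ∎

*Proof of Proposition 8:* Part (i) follows from Prop 5 and Lem 4 with $\epsilon=d\tau$.

For (ii), put $b=D+1$, which bounds $B$ at every discount factor. Suppose the conclusion fails at some $\gamma\in[\gamma_0,1)$. By Prop 6 and Lem 4, the event $E_\gamma(2dDb^2(1-\gamma_0))$ occurs. Let $(I,\mathbf u,Z)$ witness it. Let $V=V^Z_{\mathbf u}$ at discount $\gamma$, and define

$$\xi(s,a)=(\gamma-\gamma_0)\sum_tP(t|s,a)V(t).$$

Then $V$ also solves the restricted optimality equation for reward $r_{\mathbf u}+\xi$ and discount $\gamma_0$, with the same gaps. By Lem 1, $\operatorname{osc}\xi\le(1-\gamma_0)D$. So removing $\xi$ changes these gaps by at most $bD(1-\gamma_0)$.

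Since $2dDb^2+bD\le2db^3$, the single event $E_{\gamma_0}(2db^3(1-\gamma_0))$ occurs. Lem 4 bounds its probability as claimed. Taking uniform rewards and letting $\gamma_0\to1$ gives the statement for almost every $R$. ∎

*Proof of Proposition 9:* Put $\mathbf y_s=R(s,a_1)-R(s,a_0)$. All entries of these vectors are independent, with density $1-|y|$ on $[-1,1]$. Transitions do not depend on the action, so advantages and gaps are differences of immediate rewards. In particular, $B=1$.

(i) Let $\pi_{\mathbf w}(a_1|s)$ be $\frac12+\mathbf w^\top\mathbf y_s/(2\tau)$, clipped to $[0,1]$. This is a continuous $\tau$-greedy family, and it plays both actions in $s$ exactly when $|\mathbf w^\top\mathbf y_s|<\tau$. Almost surely any $d$ of the $\mathbf y_s$ are linearly independent. A policy that plays both actions in $d$ states is then optimal for no nonzero weight. By ergodicity, (F2) and (F3), it is not DPE. So it suffices to find $\mathbf w\in\Lambda$ with $|\mathbf w^\top\mathbf y_s|<\tau$ in $d$ states.

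Let $\mathbf c_j=\frac12(\mathbf e_j-\mathbf 1/d)$. Any $d-1$ of these vectors form a basis of $\mathbf 1^\perp$. For vectors $\mathbf z_1,\dots,\mathbf z_d$, write $\det(\mathbf z_1,\dots,\mathbf z_d)=\mathbf n_j^\top\mathbf z_j$, where the cofactor vector $\mathbf n_j$ does not depend on $\mathbf z_j$. At $(\mathbf c_1,\dots,\mathbf c_d)$, each $\mathbf n_j$ is a nonzero multiple of $\mathbf 1$.

By continuity, we can choose cubes $Q_j\subset[-\frac34,\frac34]^d$ centred at $\mathbf c_j$ and depending only on $d$, with the following property. On $Q_1\times\dots\times Q_d$, the entries of each $\mathbf n_j$ have a common sign and are bounded away from zero. On this product, $\mathbf w=\mathbf n_d/(\mathbf 1^\top\mathbf n_d)$ lies in $\Lambda$ and is orthogonal to $\mathbf z_1,\dots,\mathbf z_{d-1}$.

Form $d$ disjoint groups of $\lfloor|\mathcal S|/d\rfloor$ states. There are $M\ge(N/4d)^d$ tuples $T=(s_1,\dots,s_d)$ with one state from each group. Setting $\mathbf z_j=\mathbf y_{s_j}$, let $\mathcal E_T$ be the event that $\mathbf z_j\in Q_j$ for all $j$ and $|\mathbf w^\top\mathbf z_d|<\tau$. Any such event provides the required weight. We use two estimates, with positive constants $\beta_1,\beta_2$ that depend only on $d$.

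- *We have $\Pr[\mathcal E_T]\ge\beta_1\tau$.* With probability bounded below, $\mathbf z_1,\dots,\mathbf z_{d-1}$ are so close to their centres that $\mathbf w^\perp$ meets the concentric half-size cube of $Q_d$. The slab $|\mathbf w^\top\mathbf z_d|<\tau$ then meets $Q_d$ in volume at least a constant times $\tau$. The density of $\mathbf z_d$ is at least $4^{-d}$ there.
- *For each $j$, given all the $\mathbf y_s$ except $\mathbf z_j$, the event $\mathcal E_T$ has probability at most $\beta_2\tau$.* The event forces $|\mathbf n_j^\top\mathbf z_j|=|\mathbf 1^\top\mathbf n_d|\,|\mathbf w^\top\mathbf z_d|=O(\tau)$. This confines $\mathbf z_j\in Q_j$ to a slab of width $O(\tau)$, and its density is at most one.

Let $Y$ count the events $\mathcal E_T$ that occur. If $T'\ne T$, then $T'$ contains a state outside $T$, so $\Pr[\mathcal E_T\cap\mathcal E_{T'}]\le\beta_2\tau\Pr[\mathcal E_T]$. Hence $\mathbb E[Y^2]\le(1+\beta_2M\tau)\mathbb E[Y]$. By the Cauchy–Schwarz inequality,

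$$\Pr[Y>0]\ge\frac{\mathbb E[Y]^2}{\mathbb E[Y^2]}\ge\frac{\beta_1M\tau}{1+\beta_2M\tau}\ge c_d\min\{1,N^d\tau\}.$$

(ii) In the notation of Lem 3, the numbers $g_1,g_2,h_1,h_2$ are independent with density $1-|y|$. With constant probability, $g_2,h_1,h_2\in[\frac14,\frac13]$, and then $\zeta=g_2h_1/h_2\in[\frac3{16},\frac49]$. The interval $(\zeta,(2-\gamma)\zeta)$ has length at least $\frac3{16}(1-\gamma)$, and the density of $g_1$ on it is at least $\frac19$. When $g_1$ lies in this interval, $1<\kappa<2-\gamma\le\gamma^{-2}$, and Lem 3 applies. ∎

### B.5 CONCAVE AUGMENTATION

*Proof of Proposition 10:* The objective in (5) is jointly continuous and has a unique maximizer on a compact set. So $\pi_{\mathbf w}$ is continuous in $\mathbf w$.

Suppose $\pi_{\mathbf w}(a|s)>0$. Moving this mass to a maximizer of $\hat q_{\mathbf w}(s,\cdot)$ cannot improve (5). Hence $\max_{a'}\hat q_{\mathbf w}(s,a')-\hat q_{\mathbf w}(s,a)\le\alpha K$, and so

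$$\max_{a'}q_{\mathbf w}(s,a')-q_{\mathbf w}(s,a)\le\alpha K+2\varepsilon.\tag{8}$$

Put $\xi(s)=U_{\mathbf w}(s)-\max_{a'}q_{\mathbf w}(s,a')$. By (4), $\xi$ takes values in $[\alpha\min f,\alpha\max f]$, so $\operatorname{osc}\xi\le\alpha K$. Moreover, $U_{\mathbf w}$ solves the unregularized optimality equation for the reward $r_{\mathbf w}+\xi$. The left side of (8) therefore equals $\Delta_{r_{\mathbf w}+\xi}(s,a)$. Prop 1 gives $\Delta_{\mathbf w}(s,a)\le\alpha K(B+1)+2\varepsilon$.

For the last claim, (4) is a $\gamma$-contraction, so $\|q_{\mathbf w}-q_{\mathbf w'}\|_\infty\le H\|\mathbf w-\mathbf w'\|_1$. Let $p$ and $p'$ be the two maximizers at a state $s$. Strong concavity gives

$$\alpha\rho\|p-p'\|_1^2\le\big(q_{\mathbf w}(s,\cdot)-q_{\mathbf w'}(s,\cdot)\big)^\top(p-p').$$

Hence $\|p-p'\|_1\le H\|\mathbf w-\mathbf w'\|_1/(\alpha\rho)$. Finally, (F2) gives

$$V^\pi_\mu-V^{\pi'}_\mu=\sum_sx^\pi_\mu(s)\sum_a\big(\pi(a|s)-\pi'(a|s)\big)A^{\pi'}(s,a),$$

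whose entries are at most $HB\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$ in absolute value. ∎

*Proof of Proposition 11:* (i) Take one state, $d=|\mathcal A|$ and $R(a)=\mathbf e_a$. The policy $p$ has value $Hp$, and every policy is efficient. Suppose that some $\alpha$ covers the front. Then each $p$ maximizes $\mathbf w^\top p+\alpha f(p)$ for some $\mathbf w\in\Lambda$. For all $p'$, this gives

$$f(p')-f(p)\le\frac{\mathbf w^\top(p-p')}{\alpha}\le\frac{\|p-p'\|_1}{2\alpha}.$$

Since $p$ and $p'$ are arbitrary, $K\le1/\alpha$, a contradiction.

(ii) With entropy, $\pi_{\mathbf w}$ gives positive probability to every action. So $x^{\pi_{\mathbf w}}_\mu$ is positive on every pair that any policy reaches from $\mu$. If $\pi_{\mathbf w}$ were DPE, (F2) and (F3) would give $\mathbf u\succ\mathbf 0$ whose gap vanishes on all these pairs. Every policy $\pi$ would then maximize $\mathbf u^\top V^\pi_\mu$, and so $\Pi^*_\mu=\Pi$. ∎
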